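# A SHORT FIXED POINT PROOF OF YE'S MIXED MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** J. J. Ye proved a Fritz John rule, in terms of Michel-Penot subdifferentials, for problems in a Banach space whose objective and binding constraints are either Fréchet differentiable at the solution or Lipschitz near it. Her equality constraints are differentiable at the solution and continuous near it, and her abstract constraint set has a hypertangent. We give a short proof from Brouwer's theorem and the sum rule of convex analysis. It needs no correction or implicit function theorem, no earlier multiplier rule and no discussion of linear independence, and it allows Lipschitz equality constraints as well. We also reduce Ye's companion rule, for a differentiable objective with Lipschitz constraints and an arbitrary closed set, to the standard Lipschitz rules.

**AMS subject classifications.** 49K27, 49J52, 90C30, 90C46

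**Key words.** Fritz John condition, Michel-Penot subdifferential, hypertangent, Brouwer's fixed point theorem

## 1. Introduction

The continuous differentiability in the classical multiplier rule can be relaxed in two ways, and neither contains the other.

The first is to ask for derivatives at the solution only. Halkin [7] did so by means of a correction theorem, and Di [4] included a convex constraint set. Further proofs and refinements are due to Michel [11], Blot [1] and Yilmaz [19].

The second is to work with Lipschitz functions. Clarke's rule [3] allows any closed constraint set. For convex sets, Ioffe [8] used the theory of fans to obtain a rule with the smaller Michel-Penot subdifferential.

Ye [17] proved rules in which both kinds of function occur; see also [18]. Her problem is

$$
\begin{array}{lll}
(\mathrm P)\quad & \min & f(x)\\
& \text{s.t.} & g_i(x)\le 0\ \ (1\le i\le I),\qquad h_j(x)=0\ \ (1\le j\le J),\\
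& & \phi_k(x)\le 0\ \ (1\le k\le K),\qquad \psi_l(x)=0\ \ (1\le l\le L),\\
& & x\in\Omega .
\end{array}
$$

The functions are real valued on a Banach space $X$, the set $\Omega\subseteq X$ is closed, and any of the four families of constraints may be empty. For a feasible point $\bar x$, let $I(\bar x)$ and $K(\bar x)$ index the $g_i$ and the $\phi_k$ that vanish at $\bar x$. The standing hypothesis is the following.

**(A)** The binding $g_i$ and all $h_j$ have Fréchet derivatives at $\bar x$. The binding $\phi_k$ and all $\psi_l$ are Lipschitz on a neighborhood of $\bar x$. The nonbinding inequality constraints are continuous at $\bar x$.

The main theorem of [17], Theorem 1.1 there, is the case $L=0$ of the next statement. We write $\partial^\diamond$ for the Michel-Penot subdifferential and $N$ for the Clarke normal cone.

**THEOREM 1.1.** [Fritz John condition with a hypertangent] *Let $\bar x$ be a local solution of* (P) *at which* (A) *holds. Assume that $f$ is Fréchet differentiable at $\bar x$ or Lipschitz near $\bar x$, that the $h_j$ are continuous near $\bar x$, and that $\Omega$ has a hypertangent at $\bar x$. Then there are numbers $\lambda,\alpha_i,\gamma_k\ge0$ and $\beta_j,\eta_l\in\mathbb R$, not all zero, with*

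$$
0\in\lambda\partial^\diamond f(\bar x)+\sum_{i\in I(\bar x)}\alpha_i\nabla g_i(\bar x)+\sum_{j=1}^J\beta_j\nabla h_j(\bar x)+\sum_{k\in K(\bar x)}\gamma_k\partial^\diamond\phi_k(\bar x)+\sum_{l=1}^L\eta_l\partial^\diamond\psi_l(\bar x)+N(\bar x,\Omega).\tag{1}
$$

Ye's proof separates the cases $J=0$ and $J\neq0$ and disposes of dependent gradients $\nabla h_j(\bar x)$. It builds a feasible arc with Halkin's correction theorem, which itself rests on Brouwer's theorem. It keeps the arc in $\Omega$ by Rockafellar's characterization of hypertangents. Finally it applies Clarke's multiplier rule to a linearized problem.

We use none of these three theorems, and we never solve the equality constraints. If (1) fails, every candidate multiplier has a direction along which its Lagrangian decreases steeply. By optimality, every direction has a multiplier whose Lagrangian does not, namely the normalized vector of violations. Both choices can be made continuously, and a fixed point of their composition is a contradiction. Linearity of the derivatives plays no role, so the $\psi_l$ cost nothing extra.

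The ingredients have precedents.

- Michel [11] and Yilmaz [19] already avoid implicit functions for differentiable data. In the version of [19], a fixed point theorem is applied on a polytope of directions at one small step length, as it is here. The map there solves the equality constraints and depends on the linearity of their derivatives.
- Ivanov [9] applies Kakutani's theorem to a composition from directions to multipliers to directions, for differentiable cone-constrained problems. This is the closest scheme to ours. His maps involve only the derivatives at $\bar x$. That cannot suffice here, since the rule fails when the $h_j$ are not continuous near $\bar x$ [6].
- Reading multipliers off constraint violations is the idea of penalty proofs such as McShane's [10]. The continuous choice of directions is Browder's partition of unity device [2].

General theories of differentials also treat Lipschitz and pointwise differentiable maps together; see Sussmann [16]. Our contribution is the short proof, and the case $L>0$ is a by-product.

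For completeness we also derive Ye's companion result [17, Theorem 1.2], which needs no hypertangent. Here $\partial$ is the Clarke generalized gradient, and $\hat\partial$ and $\hat N$ are the limiting subdifferential and normal cone.

**THEOREM 1.2.** [Fritz John condition for $I=J=0$] *Let $I=J=0$, and let $\bar x$ be a local solution of* (P) *at which* (A) *holds and $f$ is Fréchet differentiable. Then there are $\lambda,\gamma_k\ge0$ and $\eta_l\in\mathbb R$, not all zero, with*

$$
0\in\lambda\nabla f(\bar x)+\sum_{k\in K(\bar x)}\gamma_k\partial\phi_k(\bar x)+\sum_{l=1}^L\eta_l\partial\psi_l(\bar x)+N(\bar x,\Omega).\tag{2}
$$

*If $X$ is an Asplund space, there are also such numbers with*

$$
0\in\lambda\nabla f(\bar x)+\sum_{k\in K(\bar x)}\gamma_k\hat\partial\phi_k(\bar x)+\hat\partial\Big(\sum_{l=1}^L\eta_l\psi_l\Big)(\bar x)+\hat N(\bar x,\Omega).\tag{3}
$$

Section 2 contains the definitions and one elementary lemma. Theorem 1.1 is proved in §3. In §4 we record some consequences, one of which shows that the topological input cannot be weakened. In §5 we deduce Theorem 1.2 from the known rules for Lipschitz problems, which are used nowhere else.

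## 2. Preliminaries

From now on we translate the problem so that $\bar x=0$ and $f(0)=0$. We write $B$ for the open unit ball of $X$ and put $a^+=\max\{a,0\}$.

Let $F$ be Fréchet differentiable at $0$ or Lipschitz near $0$. Its Michel-Penot derivative and subdifferential at $0$ are

$$
F^\square(v)=\sup_{w\in X}\ \limsup_{t\downarrow0}\frac{F(t(v+w))-F(tw)}{t},
$$

$$
\partial^\diamond F(0)=\{\xi\in X^*:\langle\xi,v\rangle\le F^\square(v)\text{ for all }v\in X\}.
$$

In the differentiable case $F^\square(v)=\langle\nabla F(0),v\rangle$, so $\partial^\diamond F(0)=\{\nabla F(0)\}$. In both cases $F^\square$ is continuous and sublinear, and $\partial^\diamond F(0)\ne\emptyset$ [12].

Let $d_\Omega$ be the distance to $\Omega$. The Clarke tangent and normal cones at $0$ are

$$
T=\Big\{u\in X:\limsup_{x\to0,\ t\downarrow0}\frac{d_\Omega(x+tu)-d_\Omega(x)}{t}=0\Big\},
$$

$$
N(0,\Omega)=\{\xi\in X^*:\langle\xi,u\rangle\le0\text{ for all }u\in T\}.
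$$

The set $T$ is a convex cone [3, §2.4]. Taking $x=0$ shows that $d_\Omega(tu)=o(t)$ for $u\in T$. A vector $e$ is a *hypertangent* to $\Omega$ at $0$ if there is $\epsilon>0$ such that

$$
y+tw\in\Omega\quad\text{whenever}\quad y\in\Omega\cap\epsilon B,\quad \|w-e\|<\epsilon,\quad 0<t<\epsilon.\tag{4}
$$

The proof of Theorem 1.1 uses two classical theorems.

*Brouwer's theorem.* A continuous map of a nonempty compact convex subset of a finite-dimensional space into itself has a fixed point.

*The convex sum rule* [5, Chapter I, §5]. If $0$ minimizes a finite sum of continuous convex functions $p_i:X\to\mathbb R$ over a convex set $C\ni0$, then the $p_i$ have subgradients $\xi_i$ at $0$ with $\langle\sum_i\xi_i,u\rangle\ge0$ for all $u\in C$.

The only lemma says that the definitions above can be used uniformly on a compact set of directions.

**LEMMA 2.1.** *Let $e$ be a hypertangent to $\Omega$ at $0$, and let $V\subseteq e+T$ be compact. Let $F$ be Fréchet differentiable at $0$ or Lipschitz near $0$, with $F(0)=0$. Then for every sufficiently small $t>0$ we have $tV\subseteq\Omega$ and*

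$$
-F^\square(-v)-1<\frac{F(tv)}{t}<F^\square(v)+1\qquad\text{for all }v\in V.\tag{5}
$$

*Proof.* For fixed $v\in V$, each of the quantities

$$
\frac{F(tv)}t-F^\square(v),\qquad-\frac{F(tv)}t-F^\square(-v),\qquad\frac{d_\Omega(t(v-e))}{t}
$$

has upper limit at most $0$ as $t\downarrow0$. For the first, take $w=0$ in the definition of $F^\square(v)$. For the second, take $w=v$ in the definition of $F^\square(-v)$. For the third, use $v-e\in T$.

These bounds are uniform on $V$. For differentiable $F$, the first two quantities tend to $0$ uniformly on bounded sets. In every other case the quantity is Lipschitz on $V$ with a constant $c$ independent of small $t$. Its maximum on $V$ then exceeds its maximum on a finite $\delta$-net by at most $c\delta$, and $\delta$ is arbitrary.

Thus for small $t$ we have (5), and each $v\in V$ has some $y\in\Omega$ with $\|t(v-e)-y\|<\epsilon t$. Since $V$ is bounded, $\|y\|<\epsilon$ once $t$ is small. Now (4) with $w=v-y/t$ gives $tv\in\Omega$. □

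## 3. Proof of Theorem 1.1

Put $F_0=f$. List the binding inequality constraints as $F_1,\dots,F_m$ and the equality constraints as $F_{m+1},\dots,F_n$. All these functions vanish at $0$. The nonbinding inequalities hold near $0$, so by optimality there is a neighborhood $U$ of $0$ such that

$$
\text{no }x\in\Omega\cap U\text{ has }F_i(x)<0\text{ for all }i\le m\text{ and }F_i(x)=0\text{ for all }i>m.\tag{6}
$$

We shrink $U$ so that $F_{m+1},\dots,F_n$ are continuous on it. Define

$$
M=\Big\{\mu\in\mathbb R^{n+1}:\ \sum_{i=0}^n|\mu_i|=1,\ \ \mu_0,\dots,\mu_m\ge0\Big\},\qquad
\Lambda(\mu,v)=\sum_{i=0}^nF_i^\square(\mu_iv).
$$

The function $\Lambda$ is continuous, and it is sublinear in $v$. Whatever the sign of $\mu_i$, the subgradients of $v\mapsto F_i^\square(\mu_iv)$ at $0$ form the set $\mu_i\partial^\diamond F_i(0)$. Hence, if $\Lambda(\mu,\cdot)\ge0$ on $T$ for some $\mu\in M$, the sum rule gives

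$$
0\in\sum_{i=0}^n\mu_i\partial^\diamond F_i(0)+N(0,\Omega),
$$

which is (1). Suppose that there is no such $\mu$, and fix a hypertangent $e$.

*Step 1: a direction for each multiplier.* Each $\mu\in M$ has some $u\in T$ with $\Lambda(\mu,u)<0$. By sublinearity, $\Lambda(\mu,e+su)<-1$ for large $s$. Since $M$ is compact, there are therefore $v_1,\dots,v_q\in e+T$ such that the continuous weights

$$
c_\nu(\mu)=\big(-1-\Lambda(\mu,v_\nu)\big)^+,\qquad \nu=1,\dots,q,
$$

have no common zero in $M$. Let $V\subseteq e+T$ be the convex hull of $v_1,\dots,v_q$, and define a continuous map $D:M\to V$ by

$$
D(\mu)=\frac{\sum_\nu c_\nu(\mu)\,v_\nu}{\sum_\nu c_\nu(\mu)}.
$$

Only points with $\Lambda(\mu,v_\nu)<-1$ receive positive weight. By convexity,

$$
\Lambda(\mu,D(\mu))<-1\qquad\text{for all }\mu\in M.\tag{7}
$$

*Step 2: a multiplier for each direction.* By Lemma 2.1, fix $t>0$ such that $tV\subseteq\Omega\cap U$ and (5) holds for every $F_i$. Define a continuous map $r:V\to\mathbb R^{n+1}$ by

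$$
r_i(v)=\big(F_i^\square(v)+1\big)^+\quad(i\le m),\qquad r_i(v)=F_i(tv)\quad(i>m).
$$

If $r(v)=0$, then $F_i(tv)=0$ for $i>m$, and (5) gives $F_i(tv)<0$ for $i\le m$. This is excluded by (6). So $R(v)=r(v)/\sum_i|r_i(v)|$ defines a continuous map $R:V\to M$.

If $r_i(v)>0$, then $F_i^\square(v)>-1$, by definition when $i\le m$ and by (5) when $i>m$. If $r_i(v)<0$, then $i>m$, and (5) gives $F_i^\square(-v)>-1$. By positive homogeneity, $F_i^\square(R_i(v)v)\ge-|R_i(v)|$ for every $i$. Summing over $i$, we get

$$
\Lambda(R(v),v)\ge-1\qquad\text{for all }v\in V.\tag{8}
$$

*Step 3: the fixed point.* By Brouwer's theorem, $v=D(R(v))$ for some $v\in V$. Then (7), with $\mu=R(v)$, contradicts (8). □

## 4. The KKT Condition and Other Consequences

Ye defines the no nonzero abnormal multiplier constraint qualification (NNAMCQ) for the full problem (P), and derives the Karush-Kuhn-Tucker condition from it when $L=0$ [17, §4]. That restriction can now be dropped.

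**COROLLARY 4.1.** [KKT condition under NNAMCQ] *Under the hypotheses of Theorem 1.1, suppose that* (1) *with $\lambda=0$ and $\alpha_i,\gamma_k\ge0$ forces all multipliers to vanish. Then the conclusion of Theorem 1.1 holds with $\lambda=1$.*

*Proof.* The multipliers given by Theorem 1.1 must have $\lambda>0$. Divide by $\lambda$. □

*Remark 1.* If $\Omega$ is convex, Theorem 1.1 holds without a hypertangent. Run §3 with $e=0$ and with $T$ replaced by $\bigcup_{s>0}s\Omega$, a convex cone whose polar is $N(0,\Omega)$. For small $t$ each $tv_\nu$ lies in $\Omega$, and hence $tV\subseteq\Omega$. The proof of (5) did not involve $\Omega$. Thus the same argument covers the setting of Ioffe [8].

*Remark 2.* Theorem 1.1 implies Brouwer's theorem in its no-retraction form, even for $L=0$. Suppose that $\rho$ is a continuous retraction of the closed unit ball of $\mathbb R^J$ onto its boundary, and extend $\rho$ by the identity outside the ball. On $\mathbb R^J\times\mathbb R$ put

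$$
h(y,s)=s^2\rho(y/s^2)\quad(s\ne0),\qquad h(y,0)=y.
$$

Then $\|h(y,s)-y\|\le2s^2$. So $h$ is continuous, and it has the Fréchet derivative $(y,s)\mapsto y$ at the origin. The origin is the only zero of $h$, and therefore minimizes $s$ subject to $h=0$. With $\Omega$ the whole space, (1) reads $(\beta,\lambda)=0$, a contradiction. Hence any proof of Ye's theorem also proves Brouwer's.

## 5. The Case $I=J=0$

For $F$ Lipschitz near $0$, the set $\partial F(0)$ consists of the $\xi\in X^*$ with

$$
\langle\xi,v\rangle\le\limsup_{x\to0,\ t\downarrow0}\frac{F(x+tv)-F(x)}t\qquad\text{for all }v\in X.
$$

For the limiting constructions see [14]. We need only the inclusion $\hat\partial F(0)\subseteq\partial F(0)$ and the following standard rules for Lipschitz problems.

**PROPOSITION 5.1.** [Lipschitz multiplier rules] *Let $I=J=0$, let $0$ be a local solution of* (P) *at which* (A) *holds, and let $f$ be Lipschitz near $0$.*

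(i) *There are $\lambda,\gamma_k\ge0$ and $\eta_l\in\mathbb R$, not all zero, that satisfy* (2) *with $\partial f(0)$ in place of $\nabla f(0)$.*

(ii) *If $X$ is Asplund, there are such numbers that satisfy* (3) *with $\hat\partial f(0)$ in place of $\nabla f(0)$.*

Part (i) is Clarke's rule [3, Theorem 6.1.1], and part (ii) is Mordukhovich's [13, §5.1.3]. In each, the subdifferential of the Lagrangian has been expanded by the corresponding sum rule ([3, §2.3], [14, Theorem 4.1]).

Ye reaches a non-Lipschitz objective through criteria for metric regularity and an estimate of the Fréchet normal cone to the feasible set. It is enough to replace $f$ by a majorant. The device is familiar from the variational description of regular subgradients [15, Proposition 8.5].

*Proof of Theorem 1.2.* Put $a=\nabla f(0)$ and

$$
\omega(s)=\sup_{0<\|x\|\le s}\frac{|f(x)-\langle a,x\rangle|}{\|x\|},\qquad
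\tilde f(x)=\langle a,x\rangle+\int_0^{2\|x\|}\omega(s)\,ds.
$$

The function $\omega$ is nondecreasing and tends to $0$ as $s\downarrow0$, so $\tilde f$ is finite near $0$. The integral is at least $\|x\|\,\omega(\|x\|)$. Hence $\tilde f\ge f$ near $0$, with equality at $0$, and $0$ remains a local solution when $\tilde f$ replaces $f$.

For small $\delta>0$, the integral term is Lipschitz on $\delta B$ with constant $2\omega(2\delta)$, which tends to $0$ with $\delta$. So $\tilde f$ is Lipschitz near $0$, and $\hat\partial\tilde f(0)\subseteq\partial\tilde f(0)=\{a\}$. Proposition 5.1 applied to $\tilde f$ gives (2) and (3). □
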